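# The Optimal Sample Exponent for Data-Driven Growth Bounds of Lipschitz Flows in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many trajectories are needed to learn a growth bound for an unknown system $\dot x=f(x)+w$ with $n\ge3$ states and $d$ disturbed coordinates. The prior knowledge is a Lipschitz bound on the sampled flow map. Kazemi, Majumdar, Salamati, Soudjani and Wooding use order $\gamma^{-(n+d)}$ trajectories per cell for a margin $\gamma$, which is $\gamma^{-2n}$ when all coordinates are disturbed. Since $f$ has only $n$ arguments, one might hope to halve this exponent. We show that it can be lowered by one and no further, provided the Lipschitz bound exceeds a constant depending on $n$.

The lower bound allows the learner to choose initial states and disturbances adaptively. It holds for exact measurements when the learner's randomness is discrete, and for arbitrary randomness under Gaussian measurement noise of any positive variance. The hard vector fields are smooth and uniformly bounded. Their flows are uniformly Lipschitz, although the fields themselves are not. We construct them by showing that fine oscillations in $f$ can cancel the effect of the disturbance on one coordinate and replace it with a prescribed small nonlinear response.

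## I. Introduction

Abstraction-based controller design replaces a continuous system with a finite one. For every cell of a grid and every input, it overapproximates the states reachable in one sampling period, usually by means of a growth bound [2]. When no model is available, this bound has to be learned from trajectories.

Kazemi et al. [1] do this for $\dot x=f(x,u)+w$, with $w$ constant over each sampling period. They sample the initial state and the disturbance uniformly, and solve a scenario program whose constraints are tightened by a margin $\gamma$. The only quantitative information they need about the system is a Lipschitz constant of the sampled flow. With $d$ disturbed coordinates, their sample size is of order $\gamma^{-(n+d)}$ [1, Theorem 3 and Remark 4].

Their analysis treats the flow as an arbitrary Lipschitz function of $n+d$ variables. However, the disturbance enters in a known way, and for a fixed input the unknown is a function of $n$ variables. If $f$ had a known Lipschitz constant and could be evaluated, then $O(\gamma^{-n})$ values would suffice on a bounded domain, by interpolation and Gronwall's inequality. It is natural to ask whether a better algorithm could obtain a similar saving under the assumption of [1].

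Our main contribution is a negative answer. For $n\ge3$ and a sufficiently large fixed Lipschitz bound, the optimal exponent is $n+d-1$. Sampling the boundary of the cell attains it. No adaptive learner does better, even if it selects the disturbances and starts trajectories anywhere. For exact measurements we assume that the learner's random seed is discrete, which covers every algorithm that uses finitely many random bits. Thus the additive structure gives no saving beyond the one dimension that comes from injectivity of the flow.

Section II states the problem and Section III gives the sample complexity results. Section IV constructs additive systems with a prescribed response to the disturbance. Section V uses them to prove the lower bound, and Section VI discusses limitations.

**Related Work.** The guarantee of [1] rests on the scenario bounds of [3]. See [4] for a survey of later data-driven abstractions. The closest lower bounds we know are those of Liu et al. [5], [6]. They obtain exponent $n$ for estimating reachable sets of disturbance-free systems from i.i.d. endpoints, and leave adaptive algorithms outside their scope. Schötz and Siebel [7] prove lower bounds for estimating a vector field of prescribed smoothness from noisy trajectories. Our bound allows adaptive exact queries, and its exponent reaches $2n-1$.

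Our upper bound combines two known ideas, Lipschitz padding [1], [8] and boundary analysis [9]. Hiding a bump from an algorithm is also classical [10]. The difficulty here is to produce a bump in $(x,w)$ using a vector field that does not depend on $w$.

For this we borrow Adler's phase equation [11] and its Möbius structure [12]. Drift against an applied force is known as negative mobility [13]. Shaping the dependence on a parameter by controls that do not know the parameter is the subject of ensemble control [14], [15]. Our iteration is of Nash–Moser type [16]. What we add is a construction whose duration, speed and flow Lipschitz constant all stay bounded as the approximation error tends to zero.

## II. Preliminaries and Problem Statement

### A. Preliminaries

**Notation.** We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, $\nabla$ for Jacobians, $e_i$ for coordinate vectors, and $\mathbf 1$ for the all-ones vector. Absolute values, maxima and inequalities of vectors are element-wise.

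**Systems.** We fix the control input and omit it, so that
$$\dot x=f(x)+w,\qquad x\in\mathbb R^n,\quad w\in W .$$
The set $W$ is a box with $d$ sides equal to $[-\bar w,\bar w]$, where $\bar w>0$, and $n-d$ sides equal to $\{0\}$. The solution for constant $w$ is $\varphi_t(x,w)$, and $\varphi:=\varphi_\tau$ for the sampling time $\tau>0$. The cell $\Omega$ is the closed cube with centre $\hat x$ and radius $\eta$.

**Growth Bounds.** A growth bound is a function $\kappa$ with $|\varphi(x,w)-\varphi(\hat x,0)|\le\kappa(|x-\hat x|)$ on $\Omega\times W$. The abstraction of [1] takes $\kappa$ nondecreasing and uses the box of radius $\kappa(\eta\mathbf 1)$ around $\varphi(\hat x,0)$. The smallest possible radius is
$$R^*:=\max_{\Omega\times W}|\varphi(x,w)-\varphi(\hat x,0)| .$$
Conversely, every vector $\hat R\ge R^*$ defines a constant growth bound.

### B. Problem Statement

**Assumption 1.** The field $f$ is locally Lipschitz, its solutions exist on $[0,\tau]$, and on $\Omega\times W$
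$$\|\varphi(x,w)-\varphi(\tilde x,\tilde w)\|\le L\big(\|x-\tilde x\|+\tau\|w-\tilde w\|\big).\tag{1}$$

Up to the weight $\tau$, this is the assumption of [1]. Let $\mathcal F(L)$ be the class of such fields. Our main lower bound uses only the subclass $\mathcal F_0(L)$ of $C^\infty$ fields with $\sup\|f\|\le L\bar w$ for which every $\varphi_t$, $0\le t\le\tau$, satisfies (1) on all of $\mathbb R^n\times W$.

> **Problem 1 (Data-Driven Growth Bound).**
> **Inputs:** $\Omega$, $W$, $\tau$, $L$, a margin $\gamma>0$, a parameter $\beta\in(0,1/2)$, and access to sampled trajectories.
> **Output:** A vector $\hat R$ such that $R^*\le\hat R\le R^*+\gamma\mathbf 1$ with probability at least $1-\beta$.

A *learner* draws a random seed and makes at most $N$ queries $(x,w)\in\mathbb R^n\times W$, each answered by $\varphi(x,w)$. Its queries and output are measurable functions of the seed and the earlier answers.

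## III. Sample Complexity of Growth Bounds

In the proofs of lower bounds we translate and rescale so that $\hat x=0$ and $\tau=\bar w=1$.

### A. Uniform Sampling

We first observe that the exponent of [1] cannot be improved without changing the sampling distribution.

**Proposition 1.** Let $n\ge2$, $L\ge e$ and $\gamma\le\min(\eta,\tau\bar w)/12$. Suppose an estimator solves Problem 1 on $\mathcal F(L)$ from $\varphi(\hat x,0)$ and $N$ triples $(x,w,\varphi(x,w))$, with $(x,w)$ i.i.d. uniform on $\Omega\times W$. Then
$$N\ge\frac12\Big(\frac{\eta}{3\gamma}\Big)^{n}\Big(\frac{\tau\bar w}{12\gamma}\Big)^{d}\ln\frac1{2\beta}.$$

*Proof.* Let $\varrho=3\gamma$ and $a=e_1-e_2$. Let $w^*$ be the upper corner of $W$, and put $\ell(t)=\eta\mathbf 1+ta$. The fields
$$f_0=a-w^*,\qquad f_1=f_0+\big(\varrho-\operatorname{dist}(x,\ell([\tfrac12,1]))\big)_+\mathbf 1$$
are 1-Lipschitz, so they lie in $\mathcal F(e)$.

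Suppose a trajectory of $f_0$ is within $\varrho$ of $\ell(t')$ at time $t$, where $t'\ge1/2$. Then
$$\|(x-\eta\mathbf 1)+t(w-w^*)+(t-t')a\|\le\varrho .$$
The first two terms are nonpositive, so coordinates 1 and 2 give $|t-t'|\le\varrho$. Hence $\|x-\eta\mathbf 1\|\le2\varrho$ and $\|w-w^*\|\le8\varrho$. This excludes the nominal trajectory, and has probability at most $p=(\varrho/\eta)^n(4\varrho)^d\le1/2$.

Under $f_0$, the pair $(\eta\mathbf 1,w^*)$ attains $R^*$. Under $f_1$ its trajectory is $\ell(t)+\delta(t)\mathbf 1$, with $\delta\ge0$ and $\dot\delta\ge\varrho-\delta$ on $[\frac12,1]$. Thus $\delta(1)>\gamma$, and no output is correct for both systems. It follows that $(1-p)^N\le2\beta$, which gives the claim. ∎

### B. Boundary Sampling

**Theorem 1.** Problem 1 on $\mathcal F(L)$ is solved deterministically with
$$1+2n\lceil2L\eta/\gamma\rceil^{n-1}\lceil2L\tau\bar w/\gamma\rceil^{d}$$
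queries. Suppose instead that the disturbances are i.i.d. uniform and unobserved, and that $\gamma\le4L\min(\eta,\tau\bar w)$. Then the nominal trajectory and $\lceil 2n(4L\eta/\gamma)^{n-1}(4L\tau\bar w/\gamma)^d\ln(n/\beta)\rceil$ further trajectories suffice.

*Proof.* For fixed $w$, the map $\varphi(\cdot,w)$ is continuous and injective, hence open on the interior of $\Omega$. Each component of $R^*$ is therefore attained on $\partial\Omega\times W$. Output
$$\hat R=\max_k|\varphi(x_k,w_k)-\varphi(\hat x,0)|+\gamma\mathbf 1 .$$
By (1), this is correct if each of the $n$ maximisers has a sample within $\gamma/(2L)$ in $x$ and within $\gamma/(2L\tau)$ in $w$. A grid of the stated size on $\partial\Omega\times W$ ensures this.

For the second claim, draw $x$ uniformly on $\partial\Omega$. A sample is close enough to a given maximiser with probability at least $\frac1{2n}(\gamma/4L\eta)^{n-1}(\gamma/4L\tau\bar w)^d$. A union bound finishes the proof. ∎

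### C. Arbitrary Learners

The following is our main result.

**Theorem 2.** For every $n\ge3$ there are $L_n,c_n>0$ with the following property. Let $0\le d\le n$ and $\gamma\le c_n\tau\bar w$. Suppose a learner solves Problem 1 on $\mathcal F_0(L_n)$ with at most $N$ queries, in either of these models:

1. the answers are exact and the seed takes countably many values;
2. the seed is arbitrary and the answers carry independent isotropic Gaussian noise of a fixed positive variance, however small.

Then
$$N+1\ge c_n(1-2\beta)\Big(\frac\eta\gamma\Big)^{n-1}\Big(\frac{\tau\bar w}\gamma\Big)^{d}.$$

**Corollary 1.** Fix $n\ge3$, $L\ge L_n$ and all other parameters except $\gamma$. In model 1, the optimal number of queries on $\mathcal F(L)$ is $\Theta(\gamma^{-(n+d-1)})$ as $\gamma\to0$.

The corollary follows from Theorems 1 and 2. The next two sections prove Theorem 2.

## IV. Prescribing the Response to the Disturbance

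We first use plane waves to cancel most of the effect of $w$ on $x_2$. We then generate Fourier modes in the disturbance, and use them both to remove the remaining error and to install a new response. Finally we localise that response in space. Everything in this section holds uniformly for $w\in W_0:=[-1,1]^n\supseteq W$.

### A. Realisable Fields

Constants $v\ge2$ and $\bar g\ge2$, depending only on $n$, will be chosen below. Write $x=(vs,y)$ with $y=(x_2,\dots,x_n)$, and let $w'=(w_2,\dots,w_n)$. Coordinates of $y$ keep their indices $2,\dots,n$. We consider $f=(v,g(s,y))$ with $\|g\|\le\bar g$. Using $s$ as the independent variable gives
$$\frac{dy}{ds}=\lambda\,(w'+g(s,y)),\qquad \lambda:=\frac v{v+w_1}\in[\tfrac23,2].$$

We use the following terms.

- A *field* is a map $V(y,w)\in\mathbb R^{n-1}$ that is bounded and continuous together with each of its $y$-derivatives. The $C^k$ norms refer to $y$ and are uniform in $w$.
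- A *path* is a family of fields $V_s$, piecewise continuous in $s$ in the $C^2$ norm. Its transition maps $\Psi_{s,s'}$ are those of $dy/ds=\lambda V_s$.
- The *distortion* $\operatorname{dis}\Psi$ is the supremum over $y$ and $w$ of $\max(\|\nabla\Psi\|,\|(\nabla\Psi)^{-1}\|)$.
- A *block* of length $h$ is a smooth $g(s,y)$, $0\le s\le h$, with bounded derivatives and $\|g\|\le\bar g$, that vanishes near $s=0$ and $s=h$. Its transition maps $\Phi_{s,s'}$ are those of the path $w'+g$.

A field may depend on $w$ in any way. A block does not depend on $w$, and blocks concatenate smoothly.

**Definition 1.** For $D\ge1$, a field $V$ belongs to $\mathcal V_D$ if, for every $\delta>0$ and all sufficiently small $h$, some block of length $h$ satisfies
$$\|\Phi_{0,h}-\mathrm{id}-h\lambda V\|_{C^1}\le\delta h,\qquad \sup_s\operatorname{dis}\Phi_{0,s}\le D+\delta.\tag{2}$$

**Lemma 1.**

(a) The class $\mathcal V_D$ is convex, closed among fields under $C^1$ limits, and invariant under dilations $V(y,w)\mapsto V(cy,w)$, $c>0$. It contains every field $w'+g(y)$ with $\|g\|\le\bar g$.

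(b) For every path in $\mathcal V_D$ on $[0,S]$ and every $\delta>0$, there is a block of length $S$ such that, for all $s\le s'$,
$$\|\Phi_{s,s'}-\Psi_{s,s'}\|_{C^0}\le\delta,\qquad\|\Phi_{0,S}-\Psi_{0,S}\|_{C^1}\le\delta,$$
$$\operatorname{dis}\Phi_{0,s}\le D\operatorname{dis}\Psi_{0,s}+\delta,\qquad\operatorname{dis}\Phi_{s,s'}\le D^2\operatorname{dis}\Psi_{s,s'}+\delta .$$

(c) If $V$ satisfies Definition 1 with constant $D'$, using paths in $\mathcal V_D$ in place of blocks, then $V\in\mathcal V_{DD'}$.

*Proof.* (a) Blocks of lengths $ah$ and $(1-a)h$ for $V$ and $\tilde V$ concatenate to a block for $aV+(1-a)\tilde V$, with additional error $O(h^2)$. Closedness is immediate from (2). For dilations, dilate the block in both $s$ and $y$. For $w'+g(y)$, multiply $g$ by a cutoff in $s$ that equals one outside a small fraction of $[0,h]$.

(b) Approximate the path by a piecewise constant one. Subdivide into intervals of length at most $h$, and place on each a block satisfying (2) with tolerance $\delta'$. Between subdivision points, the resulting maps and their Jacobians follow Euler's scheme for the equation and its variational equation, with extra error $O(\delta')$ per unit length. The discrete Gronwall inequality bounds the $C^1$ error by $O(\delta'+h)$.

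An incomplete initial or final part of a block moves points by $O(h)$ and has distortion at most $D+O(\delta'+h)$. One such factor occurs in $\Phi_{0,s}$, and at most two occur in $\Phi_{s,s'}$.

(c) Apply (b) with tolerance $\delta h$. ∎

### B. Periodic Waves

Take $l,b\in\mathbb R^{n-1}$ with $l\cdot b=1$, and $\omega\in\mathbb R$. Let $F_s(w)$, $a_s$ and $\phi_s$ be piecewise constant and $S$-periodic in $s$. For an amplitude $\mu\in[0,1]$, consider the path
$$V_s^\mu=F_s(w)+\mu a_s\sin(\phi_s-\theta)\,b,\qquad\theta:=\omega s+l\cdot y.$$
The phase satisfies $\theta'=\nu_s+\mu\lambda a_s\sin(\phi_s-\theta)$, where $\nu_s=\omega+\lambda\,l\cdot F_s$. Hence $e^{i\theta}$ solves a Riccati equation. It evolves by the Möbius automorphisms of the unit disc given by the fundamental matrix of
$$\frac12\begin{pmatrix}i\nu_s&\mu\lambda a_se^{i\phi_s}\\ \mu\lambda a_se^{-i\phi_s}&-i\nu_s\end{pmatrix}.$$
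Let $P_\mu(w)$ be the fundamental matrix over one period. Let $\rho_\mu(w)$ be the long-run increment of $\theta$ per period.

We equip the disc with the hyperbolic metric $2|d\zeta|/(1-|\zeta|^2)$ and use two standard facts.

- If an automorphism moves $0$ by distance $\Delta$, its angular derivative on the circle lies in $[e^{-\Delta},e^\Delta]$.
- If $|\operatorname{tr}P_\mu|<2$, then $P_\mu$ is a rotation through $\rho_\mu$ about a unique point of the open disc, and $\operatorname{tr}P_\mu=2\cos(\rho_\mu/2)$. This point depends smoothly on the matrix and lies on an $S$-periodic orbit.

**Lemma 2.** Suppose that $V_s^\mu\in\mathcal V_D$ and $|\operatorname{tr}P_\mu(w)|<2$ for all $s,\mu,w$. Suppose the periodic orbits stay within distance $\Delta$ of $0$. Then, with $\bar F$ the mean of $F_s$,
$$\bar F+\frac{\rho_1-\rho_0}{\lambda S}\,b\in\mathcal V_{DD'},\qquad D'=1+\|b\,l^\top\|(e^\Delta-1).$$

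*Proof.* We switch the wave on and off slowly, so that it leaves almost no distortion behind. Let $\mu_0,\dots,\mu_{K'}$, with $K'=K^2+2K$, rise linearly from 0 to 1 in $K$ steps, stay at 1 for $K^2$ steps, and fall linearly to 0 in $K$ steps. Use $V^{\mu_j}$ in period $j$ for $0\le j<K'$.

Let $\Gamma_\mu$ be an automorphism sending the fixed point of $P_\mu$ to $0$, smooth in $\mu$, with $\Gamma_0=\mathrm{id}$. Put $\zeta_j=\Gamma_{\mu_j}P_{\mu_{j-1}}\cdots P_{\mu_0}(0)$. Then $\zeta_0=0$ and
$$\zeta_{j+1}=\Gamma_{\mu_{j+1}}P_{\mu_j}\Gamma_{\mu_j}^{-1}(\zeta_j).$$
For large $K$, this isometry has a fixed point $o_j=o(\mu_j,\mu_{j+1}-\mu_j)$, where $o$ is smooth and $o(\mu,0)=0$. Thus $o_j=O(1/K)$. Its increments are $O(K^{-2})$ on the ramps, zero on the plateau, and $O(1/K)$ at the two junctions. So the total variation of $(o_j)$ is $O(1/K)$. Since $\zeta_{j+1}$ and $\zeta_j$ are equidistant from $o_j$, the triangle inequality gives $\zeta_j=O(1/K)$ for all $j$.

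The orbit of $0$ therefore stays within $O(1/K)$ of the current periodic orbit, and ends within $O(1/K)$ of $0$. Consequently $|\ln(\partial\theta/\partial\theta_0)|$ is at most $\Delta+O(1/K)$ throughout, and $O(1/K)$ at the end.

The wave moves $y$ only along $b$, so
$$\nabla\Psi_{0,s}=I+(\partial\theta/\partial\theta_0-1)\,b\,l^\top .$$
The inverse has the same form with $\partial\theta/\partial\theta_0$ replaced by its reciprocal. The total displacement is $K'S\lambda\bar F+(\theta-\theta_0-K'\rho_0)b$, and $\theta-\theta_0=K'\rho_1+O(K)$.

Dilate this path to any prescribed length $h\le1$. The $C^1$ error in (2) is then $O(1/K)$, and the distortion is at most $D'+O(1/K)$. Take $K$ large and apply Lemma 1(c). ∎

### C. Approximate Cancellation

Let $l^{(1)}=e_3$, $l^{(3)}=-e_3$, and $l^{(i)}=e_3+e_i$ for the other $i\in\{1,\dots,n\}$. This is where $n\ge3$ is needed. Define
$$t_i=w_1+l^{(i)}\cdot w',\qquad u_i=\sqrt{(2v+t_i)^2-3v^2}-v-t_i,\qquad z=\lambda\,(u_1,\dots,u_n),$$
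$$F^0=w'-w_2e_2+\Big(u_2+\frac1{n+1}\sum_il^{(i)}_3u_i\Big)e_3,\qquad U_i=u_i\,(e_2-l_2^{(i)}e_3).$$
The $e_2$-component of $F^0$ is zero. Its $e_3$-component is strictly increasing in $w_3$, because $du_i/dt_i>0$.

We use $z$ as a coordinate for the disturbance. For a real function $G(z)$ that is $2\pi$-periodic in each variable, set
$$|G|_a:=\sum_{k\in\mathbb Z^n}(1+\|k\|)^a|\hat G_k| .$$
We say that $\mathsf H(E,\alpha,D)$ holds if
$$F^0+E(z)e_2+\sum_ic_iU_i+g(y)\in\mathcal V_D$$
for all $c\in\mathbb R^n$ with $\|c\|\le\alpha$ and all $w$-independent fields $g$ with $\|g\|\le\alpha$. Here $E$ is the residual effect of the disturbance on $x_2$.

**Lemma 3.** For every $\delta_0>0$ one can choose $v$, $\bar g$ and $D_0$ so that:

- $z$ is a bi-Lipschitz map of $W_0$ into $[-3.1,3.1]^n$;
- $\lambda-1$ and $E_0:=w_2+u_1-u_2$ extend to periodic functions of $z$ with $|\lambda-1|_3,\ |E_0|_3\le\delta_0$;
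- $\mathsf H(E_0,4,D_0)$ holds.

*Proof.* As $v\to\infty$, we have $\lambda\to1$ and $u_i\to t_i$ with all derivatives on compact sets. The linear map $w\mapsto(t_i)$ is invertible and sends $W_0$ into $[-3,3]^n$. Also $w_2+t_1-t_2=0$. Hence $\lambda-1$ and $E_0$, as functions of $z\in[-\pi,\pi]^n$, tend to zero with all derivatives. Multiply them by a fixed cutoff that equals one on $[-3.1,3.1]^n$ and is supported in $(-\pi,\pi)^n$, and periodise. This proves the first two claims for large $v$.

For $a\in\mathbb R$ let $b_i(a)=ae_2+(l_3^{(i)}-a\,l_2^{(i)})e_3$, so that $l^{(i)}\cdot b_i(a)=1$. Apply Lemma 2 with
$$l=l^{(i)},\quad b=b_i(a),\quad\omega=v,\quad F_s=w'+vb,\quad a_s=\sqrt3\,v,\quad\phi_s=0,\quad S=1/v .$$
These fields lie in $\mathcal V_1$ if $\bar g\ge3v\|b\|$. The phase equation is autonomous with $\nu=\lambda(2v+t_i)$. Thus
$$\rho_\mu=\lambda S\sqrt{(2v+t_i)^2-3\mu^2v^2},$$
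which lies in $(0,2\pi)$ for large $v$. We obtain $w'+u_ib_i(a)\in\mathcal V_D$ for some finite $D$. Since $b_i$ is affine in $a$, convexity gives a single $D$ for any bounded range of $a$.

Take $a=(n+1)(a_i^0+c_i)$ in the $i$th field, where $a^0=(1,-1,0,\dots,0)$. Average these $n$ fields and $w'+(n+1)g$ with equal weights. The result is $F^0+E_0e_2+\sum_ic_iU_i+g$. Choosing $\bar g$ large enough gives the third claim. ∎

### D. Exact Cancellation and Synthesis

The next lemma produces one Fourier mode in the disturbance. Its cost in distortion does not grow with the frequency.

**Lemma 4.** There are absolute constants $\epsilon_0\in(0,1]$ and $C_0$ with the following property. Let $0<r\le\epsilon\le\epsilon_0$, $k\in\mathbb Z^n$, $T=1+\|k\|$ and $\phi\in\mathbb R$. Assume $\mathsf H(E,2,D)$, $|E|_3<\infty$, $|\lambda-1|_3\le\epsilon$ and $T|E|_0\le\epsilon$. Then
$$F^0+\Big[E-\frac{r^2}{4T}\big(\cos(k\cdot z-\phi)+\xi\big)\Big]e_2\in\mathcal V_{De^{C_0r}}$$
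for a periodic function $\xi(z)$ satisfying
$$|\xi|_a\le C_0(\epsilon T^a+T|E|_a),\qquad a=1,3.\tag{3}$$

*Proof.* Use Lemma 2 with $l=b=e_2$ and $\omega=0$, so that $\theta=x_2$. A period consists of four pieces, in which the following terms are added to $F^0+Ee_2$.

| Length | Added term |
|---|---|
| $1$ | $2\mu r\sin(-\theta)\,e_2$ |
| $T$ | $\frac\pi{2T}e_2+\frac1T\sum_ik_iU_i$ |
| $1$ | $2\mu r\sin(\phi-\theta)\,e_2$ |
| $T$ | $\frac\pi{2T}e_2-\frac1T\sum_ik_iU_i$ |

All these fields lie in $\mathcal V_D$. We have $S=2T+2$ and $\bar F=F^0+(E+\pi/S)e_2$.

*The period matrix.* Put $\mathsf R(t)=\operatorname{diag}(e^{it/2},e^{-it/2})$ and $\Theta=\lambda(\pi/2+TE)$, and let
$$\mathsf K=\exp\left[\lambda\begin{pmatrix}iE/2&r\\r&-iE/2\end{pmatrix}\right]=\begin{pmatrix}A&B\\B&\bar A\end{pmatrix},$$
where $B$ is real. Then $P_1=\mathsf R(\Theta-k\cdot z+\phi)\,\mathsf K\,\mathsf R(\Theta+k\cdot z-\phi)\,\mathsf K$. Multiplying out, with $\mathsf c=\cos(k\cdot z-\phi)$, gives
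$$\tfrac12\operatorname{tr}P_1=\operatorname{Re}(e^{i\Theta}A^2)+B^2\mathsf c.\tag{4}$$
For $P_\mu$, replace $r$ by $\mu r$.

The right side of (4) extends to an entire function of the five variables $X=(r^2,\lambda-1,E,TE)$ and $\mathsf c$. This function does not otherwise depend on $T$, and it vanishes at $X=0$. Choose $\epsilon_0$ small enough that its modulus is at most $1/2$ for complex $\|X\|\le2\epsilon_0$ and $|\mathsf c|\le2$, and that $\rho_0=2\Theta+2\lambda E$ lies in $(0,2\pi)$. By continuity in $\mu$,
$$\rho_\mu=2\arccos(\tfrac12\operatorname{tr}P_\mu)\in[2\pi/3,4\pi/3].$$

*Distortion.* Distance from $0$ in the disc changes only during the two short pieces, and by at most $4\lambda r\le8r$ in total. A rotation through an angle in $[2\pi/3,4\pi/3]$ that moves $0$ by at most $8r$ has its centre within $O(r)$ of $0$. Hence $\Delta\le C_0r$ and $D'\le e^{C_0r}$.

*Drift.* When the last three entries of $X$ vanish, (4) equals $\mathsf c\sinh^2r$. Since $\rho_1-\rho_0$ vanishes at $r^2=0$, it follows that
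$$(\rho_1-\rho_0)/\lambda=-2r^2\big(\mathsf c+\Xi(X,\mathsf c)\big).$$
Here $\Xi$ is bounded and holomorphic on the above polydisc (take $\epsilon_0\le1/4$), and $\Xi(0,\mathsf c)=0$. Set $\xi=\Xi(X,\mathsf c)$.

Average the field given by Lemma 2 with $F^0+(E-\pi/S)e_2$. This gives the asserted field with coefficient $r^2/S$ in place of $r^2/(4T)$. Since $S\le4T$, a further convex combination with $F^0+Ee_2$ gives the stated coefficient.

*The estimate (3).* The inequality $1+\|k_1+\dots+k_p\|\le p\max_i(1+\|k_i\|)$ implies
$$|G_1\cdots G_p|_a\le p^a\sum_i|G_i|_a\prod_{j\ne i}|G_j|_0 .$$
We have $|X_i|_0\le\epsilon$, $|X_i|_a\le\epsilon+T|E|_a$, $|\mathsf c|_0\le1$ and $|\mathsf c|_a\le T^a$. For a multi-index $m\ne0$ and $j\ge0$, this yields
$$|X^m\mathsf c^j|_a\le(|m|+j)^{a+1}\epsilon^{|m|-1}(\epsilon T^a+T|E|_a).$$
By Cauchy's estimates, the corresponding Taylor coefficient of $\Xi$ is $O((2\epsilon_0)^{-|m|}2^{-j})$. The terms with $m=0$ vanish. Summing proves (3). ∎

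Lemma 4 only reaches frequencies up to about $1/|E|_0$. We therefore use the available frequencies to reduce $E$, which makes higher ones available.

**Theorem 3.** For $n\ge3$ there are $v$, $\bar g$, $D_1$ and $\epsilon_1\in(0,1]$, depending only on $n$, such that
$$F^0+g(y)+G(z)e_2\in\mathcal V_{D_1}$$
for every $w$-independent field $g$ with $\|g\|\le1$ and every $G$ with $|G|_1\le\epsilon_1$.

*Proof.* Fix $\epsilon=\min(\epsilon_0,1/(16C_0))$ and apply Lemma 3 with $\delta_0=(\epsilon/4)^4$. Put $\delta_j=4^{-j}\delta_0$. Starting from $E_0$, we construct $E_j$ such that $\mathsf H(E_j,\alpha_j,D^{(j)})$ holds, with
$$|E_j|_1\le\delta_j,\qquad|E_j|_3\le2^j\delta_0,$$
$$\alpha_j=4\prod_{i<j}(1-4\sqrt{\delta_i}),\qquad D^{(j)}=D_0\exp\Big(C_0\sum_{i<j}\delta_i^{1/4}\Big).$$
Note that $\alpha_j\ge2$, and that $D^{(j)}$ increases to a finite limit $D^{(\infty)}$.

Write $E_j=\sum_ka_k\cos(k\cdot z-\phi_k)$, where $a_k$ is the modulus of the $k$th Fourier coefficient. Call $k$ *low* if $T_k:=1+\|k\|\le\epsilon/\delta_j$. For each low $k$, apply Lemma 4 with $r=\delta_j^{1/4}$, and give the resulting field the weight $4T_ka_k/r^2$. These weights sum to at most $4\sqrt{\delta_j}$. Give the remaining weight to an arbitrary field from $\mathsf H(E_j,\alpha_j,D^{(j)})$. By convexity, $\mathsf H(E_{j+1},\alpha_{j+1},D^{(j+1)})$ holds for
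$$E_{j+1}=E_j^{\rm high}-\sum_{k\text{ low}}a_k\xi_k,$$
where $E_j^{\rm high}$ collects the other frequencies.

By (3), for $a=1,3$,
$$\Big|\sum_{k\text{ low}}a_k\xi_k\Big|_a\le C_0(\epsilon+|E_j|_1)|E_j|_a\le\tfrac18|E_j|_a .$$
Also $|E_j^{\rm high}|_1\le(\delta_j/\epsilon)^2|E_j|_3\le\delta_j/8$. Hence $|E_{j+1}|_1\le\delta_j/4$ and $|E_{j+1}|_3\le2|E_j|_3$, which completes the induction. Closedness gives $\mathsf H(0,2,D^{(\infty)})$.

With $E=0$, Lemma 4 applies at every frequency. Take $r=\epsilon$ and $D_1=D^{(\infty)}e^{C_0\epsilon}$. Let $|G_0|_1\le\epsilon^2/4$ and expand $-G_0$ in cosines. The weights $4T_ka_k/\epsilon^2$ sum to at most one, and we give the remainder to $F^0$. This produces $\tilde G_0$ with
$$F^0+\tilde G_0e_2\in\mathcal V_{D_1},\qquad|G_0-\tilde G_0|_1\le\tfrac12|G_0|_1 .$$
Repeat with $G_{j+1}=2(G_j-\tilde G_j)$. Then $G_0/2=\sum_j2^{-j-1}\tilde G_j$, so $F^0+\frac12G_0e_2\in\mathcal V_{D_1}$. Averaging with $F^0+2g$ proves the theorem with $\epsilon_1=\epsilon^2/16$. ∎

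### E. Localisation in Space

**Lemma 5.** There is a smooth $\Lambda:[0,1]^2\to[0,1]$, with $\Lambda(0,\cdot)=0$ and $\Lambda(1,\cdot)>0$, such that
$$F^0+\big[\tfrac14+G(z)\,\Lambda(\chi(y),G(z))\big]e_2\in\mathcal V_{20D_1}$$
whenever $G\ge0$, $|G|_1\le\epsilon_1$, and $\chi:\mathbb R^{n-1}\to[0,1]$ is smooth with bounded derivatives.

*Proof.* Fix a nonzero smooth $\sigma:\mathbb R\to[0,\frac14]$ supported in $(0,1)$. For $h,\iota>0$, put
$$\alpha=\sigma(s/h)\chi(y),\qquad A=\sqrt{1/16+\alpha^2},\qquad p=A+G+\alpha\cos(x_2/\iota).$$
By Theorem 3, the path $F^0+pe_2$ lies in $\mathcal V_{D_1}$. We have $1/10\le p\le2$, and the harmonic mean of $p$ over the fast phase is
$$\bar p=\sqrt{(A+G)^2-\alpha^2}=\sqrt{1/16+2AG+G^2}.$$
Let $\Psi$ and $\bar\Psi$ be the transition maps of $F^0+pe_2$ and $F^0+\bar pe_2$.

Take $x_2$ as the independent variable. Then
$$\frac{d}{dx_2}(s,x_3,\dots,x_n)=\frac1p\,(1/\lambda,F_3^0,\dots,F_n^0).$$
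We use the periodic averaging theorem [17]. If a smooth right-hand side has bounded derivatives and is periodic in the fast argument $x_2/\iota$, then on bounded intervals its solutions are within $O(\iota)$ of those of the averaged equation, uniformly in the initial data. Apply this, with $h$ fixed, to the equation together with its variational equation. The transit maps between hyperplanes $x_2=\text{const}$ then converge in $C^1$ to those obtained with $\bar p$.

To recover $\nabla\Psi_{0,s}$, we compose their Jacobians with the projections along the orbit at both ends. At the start $p=\bar p$. At the end, the projection is
$$(\delta s,\delta x_3,\dots)\mapsto(-\lambda p\,\delta s,\ \delta x_3-\lambda F_3^0\,\delta s,\ \dots).$$
Therefore, uniformly for $s\in[0,h]$ as $\iota\to0$,
$$\Psi_{0,s}=\bar\Psi_{0,s}+o(1),\qquad\nabla\Psi_{0,s}=\operatorname{diag}(p/\bar p,1,\dots,1)\,\nabla\bar\Psi_{0,s}+o(1).$$
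The ratio $p/\bar p$ lies in $[1/20,20]$, and equals one at $s=h$. Moreover $\nabla\bar\Psi_{0,s}=I+O(h)$, and $\bar\Psi_{0,h}=\mathrm{id}+\lambda\int_0^h(F^0+\bar pe_2)\,ds+O(h^2)$ in $C^1$.

Define, with $\alpha=\sigma(t)\chi$ in the integrand,
$$\Lambda(\chi,G)=\int_0^1\frac{A-1/4}{\bar p+1/4+G}\,dt .$$
This function has the stated properties, and the mean of $\bar p$ over $[0,h]$ is $\frac14+G+2G\Lambda$. Lemma 1(c) gives $F^0+(\frac14+G+2G\Lambda)e_2\in\mathcal V_{20D_1}$. Average this with $F^0+(\frac14-G)e_2$. ∎

## V. Proof of the Lower Bound

Constants in this section depend only on $n$. Put $\varrho=C_1\gamma$ and $\vartheta=\gamma/2$, with $C_1$ chosen below. We take $c_n$ small enough that $\varrho\le1/25$ and $\vartheta\le1/10$.

### A. A Family of Limit Systems

A path $V_s$ defines the system $\dot x_1=v+w_1$, $\dot y=V_{x_1/v}(y,w)$, which need not be additive in $w$. Our reference path is
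$$V_s^0(w)=(1-\vartheta)\big(F^0+\tfrac14e_2\big)+\vartheta\,(w'+e_3\sin s).$$
The small second term will let us match exact measurements. The reference orbit through $(x,w)$ is the graph of
$$Y_{x,w}(s)=y+\lambda\int_{x_1/v}^sV^0_{s'}(w)\,ds'.$$

Take grids of spacing $C_2\varrho$ on the face $\{x_2=\eta\}$ of $\Omega$ and on $W$. Enumerate their product as $(x^j,w^j)$, $j=1,\dots,J$, where
$$J\ge(\eta/C_2\varrho)^{n-1}(1/C_2\varrho)^d.\tag{5}$$
Write $Y_j=Y_{x^j,w^j}$. In each dimension, let $\chi$ be a fixed smooth bump with values in $[0,1]$, supported in the unit cube $\|\cdot\|\le1$ and equal to one on $\|\cdot\|\le\frac12$. Set
$$G_j(z)=\epsilon_2\varrho\,\chi\Big(\frac{z-z(w^j)}\varrho\Big),\qquad\chi_j(s,y)=\chi\Big(\frac{y-Y_j(s)}\varrho\Big),$$
$$V_s^j=V_s^0+(1-\vartheta)\,G_j\,\Lambda(\chi_j,G_j)\,e_2 .$$

The support of $G_j$ lies in $(-\pi,\pi)^n$. Its Fourier coefficients are $O(\epsilon_2\varrho^{n+1}(1+\varrho\|k\|)^{-n-2})$. We can thus fix $\epsilon_2\le1/2$, independently of $\varrho$, so that $|G_j|_1\le\epsilon_1$. The factor $\varrho$ in $G_j$ also gives
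$$\|\nabla_yV_s^j\|\le C.\tag{6}$$
Let $\varphi^j$ be the time-one map of $V^j$, for $0\le j\le J$.

A query $(x,w)$ *touches* $j\ge1$ if $\|z(w)-z(w^j)\|\le\varrho$ and $\|Y_{x,w}(s)-Y_j(s)\|\le\varrho$ at some point of its reference trajectory of duration one. If it does not touch $j$, then for this $w$ we have $V^j=V^0$ near that trajectory, and so $\varphi^j(x,w)=\varphi^0(x,w)$. By convention, no query touches $0$.

**Lemma 6.** For suitable $C_1$ and $C_2$, each query touches at most one index. Moreover,
$$\varphi_2^0(x,w)=x_2+\tfrac{1-\vartheta}4+\vartheta w_2,\qquad\varphi_2^j(x^j,w^j)\ge\varphi_2^0(x^j,w^j)+4\gamma\quad(j\ge1).\tag{7}$$

*Proof.* If $(x,w)$ touches $j$, then $\|w-w^j\|\le C\varrho$. Since $\lambda V^0$ is Lipschitz in $w$, also $\|y-Y_j(x_1/v)\|\le C\varrho$.

Suppose the query touches both $j$ and $j'$. For large $C_2$ this forces $w^j=w^{j'}$. Then $Y_j-Y_{j'}$ is constant in $s$ and has norm at most $2C\varrho$. The $e_2$-component of $\lambda V^0$ is at least $1/12$, and $x_2^j=x_2^{j'}$, so $|x_1^j-x_1^{j'}|=O(\varrho)$. Since $V^0$ is bounded, the other coordinates also differ by $O(\varrho)$. For large $C_2$ we conclude that $j=j'$.

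The first identity in (7) holds because $F_2^0=0$. The trajectory of $V^j$ from $(x^j,w^j)$ stays within $\epsilon_2\varrho\le\varrho/2$ of $Y_j$, so $\chi_j=1$ along it. Its second coordinate gains $(1-\vartheta)\epsilon_2\varrho\,\Lambda(1,\epsilon_2\varrho)$. Since $\Lambda(1,\cdot)$ has a positive minimum, this is at least $4\gamma$ for large $C_1$. ∎

### B. Additive Systems That Match the Data

**Lemma 7.** There is $L_n$ with the following property. Let $0\le j\le J$ and $\delta>0$. Let $\mathcal B\subset\mathbb R^n$ be bounded, and let $\mathcal Q\subset\mathcal B\times W$ be a finite set of queries that do not touch $j$. Then some $f\in\mathcal F_0(L_n)$ satisfies
$$\|\varphi-\varphi^j\|\le\delta\ \text{ on }\mathcal B\times W,\qquad\varphi=\varphi^0\ \text{ on }\mathcal Q .$$

*Proof.* *Independence of the queries.* For $q\in\mathcal Q$, let $m_q$ be the occupation measure in $\mathbb R^n$ of its reference trajectory over the time interval $[0,1]$. We claim that these measures are linearly independent.

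The functions $Y_{x,w}$ are analytic, so two of their graphs either coincide or meet in a discrete set. Measures on different graphs are therefore mutually singular. If two graphs coincide, the two functions $\lambda V^0_s(w)$ agree for all $s$. The coefficient of $\sin s$ then determines $w_1$. The components other than $e_3$ determine $w_2,w_4,\dots,w_n$, and monotonicity of $F_3^0$ determines $w_3$. So the queries on one graph share the same $w$. Their measures are uniform on distinct $s$-intervals of equal length, and are independent, as one sees by considering the leftmost interval. This proves the claim.

*Correction terms.* Choose $\psi_q\in C_c^\infty(\mathbb R^n)$ such that $\int\psi_q\,dm_{q'}$ is one for $q=q'$ and zero otherwise. For $Z=(Z_q)_{q\in\mathcal Q}$ with $Z_q\in\mathbb R^{n-1}$, consider the path
$$V^j+\vartheta\sum_q\psi_qZ_q.\tag{8}$$
Let $\mathcal E(Z)$ list the deviations of its $y$-endpoints from those of $\varphi^0$ on $\mathcal Q$. Near each of these trajectories $V^j$ is independent of $y$, so $\mathcal E(Z)=\vartheta Z+o(\|Z\|)$. Choose $\iota>0$ so small that, for $\|Z\|\le\iota$:

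- $\|\mathcal E(Z)-\vartheta Z\|\le\vartheta\iota/2$;
- $\sum_q\psi_qZ_q$ has $C^1$ norm at most one;
- the time-one map of (8) is within $\delta/2$ of $\varphi^j$.

*Realisation.* Each field of (8) is a convex combination of a field from Lemma 5 and the field $w'+e_3\sin s+\sum_q\psi_qZ_q$. Apply Lemma 1(b) on an $s$-interval covering all trajectories of duration one from $\mathcal B$, and set $g=0$ outside it.

In that construction, the blocks for the first field do not depend on $Z$. The blocks for the second are fixed cutoffs times functions affine in $Z$. Hence the endpoint deviation $\tilde{\mathcal E}(Z)$ of the additive system is continuous in $Z$, and the approximation is uniform on $\|Z\|\le\iota$. Take its tolerance below $\min(\vartheta\iota/2,\delta/2,1)$.

The map $Z\mapsto Z-\tilde{\mathcal E}(Z)/\vartheta$ then sends the cube $\|Z\|\le\iota$ into itself. Brouwer's theorem gives $Z$ with $\tilde{\mathcal E}(Z)=0$. The first coordinate of an endpoint is $x_1+v+w_1$ in all our systems. So $f=(v,g)$ satisfies both displayed requirements.

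*Membership of $\mathcal F_0(L_n)$.* The field $f$ is smooth and bounded by $\max(v,\bar g)$. By (6) and Lemma 1(b), $\operatorname{dis}\Phi_{s,s'}\le C$ whenever $|s-s'|\le2$. For $t\le1$, this bounds $\nabla_x\varphi_t$ on vectors with first coordinate zero. In addition,
$$\nabla_x\varphi_t\,(f(x)+w)=f(\varphi_t(x,w))+w,$$
and $f(x)+w$ is bounded with first coordinate at least one. Therefore $\|\nabla_x\varphi_t\|\le C$. Finally,
$$\nabla_w\varphi_t(x,w)=\int_0^t\nabla_x\varphi_{t-t'}(\varphi_{t'}(x,w),w)\,dt'$$
is bounded by the same constant. ∎

### C. Proof of Theorem 2

We may assume $J\ge2$, since otherwise the conclusion $N+1\ge(1-2\beta)J$ below is trivial. Discard the index touched by the nominal query $(0,0)$, if there is one. Run the learner with answers generated by $\varphi^0$, adding the noise in model 2. By Lemma 6, some remaining index $j$ is touched with probability at most $N/(J-1)$.

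Suppose the sampled flows of $f_0$ and $f_j$ are within $\gamma/8$ of $\varphi^0$ and $\varphi^j$ on $\Omega\times W$. Then (7) and $\vartheta=\gamma/2$ give
$$R_2^*(f_0)<\eta+\gamma,\qquad R_2^*(f_j)>\eta+3\gamma.$$
No output is correct for both systems. Fix $\epsilon'>0$.

In model 1, choose a finite set of seeds that do not lead to touching $j$, with total probability at least $1-N/(J-1)-\epsilon'$. Let $\mathcal Q$ contain all queries made under these seeds. Lemma 7 provides $f_0,f_j\in\mathcal F_0(L_n)$ as above, both agreeing exactly with $\varphi^0$ on $\mathcal Q$. Under each of these seeds the learner returns the same output on both systems.

In model 2, choose a bounded $\mathcal B\supseteq\Omega$ that contains all queried states of the reference run with probability at least $1-\epsilon'/2$. Apply Lemma 7 with $\mathcal Q=\emptyset$. For a query from $\mathcal B$ that does not touch $j$, the noisy answers under $f_0$, $f_j$ and $\varphi^0$ are arbitrarily close in total variation when $\delta$ is small. Coupling the three runs query by query makes their outputs agree with probability at least $1-N/(J-1)-\epsilon'$.

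In both models it follows that $1-N/(J-1)-\epsilon'\le2\beta$. Letting $\epsilon'\to0$ gives $N+1\ge(1-2\beta)J$. Now use (5) and undo the scaling. ∎

**Remark 1.** The bound does not depend on describing reachable sets by growth bounds. By (7), the reachable set of $\Omega$ under $f_0$ stays more than $\gamma$ below the hyperplane $x_2=\eta+\frac{1-\vartheta}4+2\gamma$. Under $f_j$ it passes more than $\gamma$ above it. The same lower bound therefore holds for deciding, with margin $\gamma$, whether one cell can reach a given unsafe half-space in one step.

## VI. Discussion and Future Work

Under the Lipschitz assumption of [1], the exponent $n+d$ is necessary for uniform samples from a cell. For $n\ge3$ and $L\ge L_n$, the best exponent over adaptive learners with exact answers and discrete randomness is $n+d-1$. The hard systems have uniformly bounded speed, so their trajectories from the cell stay in a bounded region that does not depend on $\gamma$.

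Any further saving must therefore come from additional prior knowledge. Our fields oscillate on arbitrarily fine scales, and Theorem 2 makes no claim for classes with a uniform bound on $\nabla f$.

Three questions remain. The construction needs three coordinates, so it leaves the planar case open. We have not optimised $L_n$, and the lower bound does not track the growth in $L$ that appears in Theorem 1. Finally, Theorem 2 does not cover learners that combine exact real-valued answers with a continuously distributed seed. For the uniform sampling of [1], that case is covered by Proposition 1.
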